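\documentclass[a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\reg}{\textup{\texttt{regular}}}
\newcommand{\softreg}{\textup{\texttt{soft\_regular}}}
\newcommand{\gcc}{\textup{\texttt{gcc}}}
\newcommand{\softgcc}{\textup{\texttt{soft\_gcc}}}
\newcommand{\opt}{{\rm opt}}
\newcommand{\lp}{{\rm lp}}
\renewenvironment{proof}{\noindent{\bf Proof.}}{\mbox{}\hfill$\Box$\\}

\title{On Trading Places \\ (A Dichotomy for Combining Soft Regular and Soft Cardinality Constraints)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the minimum total violation of an $N\times N$ roster with a soft
regular constraint on every row and at most one soft global cardinality
constraint within each row and each column. For every fixed automaton, under
either the Hamming or the edit measure, one of two cases holds, and it is
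decidable which. If swapping the tails of two rows has bounded cost, a flow
relaxation gives the optimum up to an additive error $O(N)$. Otherwise the best
additive error attainable in polynomial time is $\Theta(N^{3/2})$, unless
${\rm NP}={\rm RP}$. Under the same assumption, the rule that all stretches have
length two has best error $\Theta(N)$ for the edit measure and
$\Theta(N^{3/2})$ for the Hamming measure.
\end{abstract}

\section{Introduction}
\label{intro}

In Constraint Programming, a personnel roster is usually a matrix of variables
with a row for each employee and a column for each day. Work rules are stated
by a \reg\ constraint \cite{pesant} on each row. Staffing levels and workloads
are stated by global cardinality constraints (\gcc) \cite{regin}. Such models
often have no solution, which led van Hoeve, Pesant and Rousseau \cite{hpr} to
soften both constraints. They measure the violation of \reg\ by the Hamming
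distance or by the edit distance to the language. They favour the latter on
modelling grounds: when all stretches must have length two, a string at edit
distance two from the language can be at linear Hamming distance from it.

Each soft constraint is well understood by itself. Filtering algorithms appear
in \cite{hpr}, a faster one for \softgcc\ in \cite{zmp}, and one for a
length-preserving variant of the edit measure in \cite{hfp}. The combination is
much harder. De Haan, Narodytska and Walsh \cite{dnw} showed that satisfying
\reg\ on the rows and \gcc\ on the columns is NP-hard for a fixed automaton.
Propagation therefore relies on incomplete methods, such as double counting
\cite{bcfp} and Lagrangian relaxation \cite{md}. Their result also rules out
any multiplicative approximation of the total violation in general, unless
${\rm P}={\rm NP}$, so the meaningful guarantees are additive.

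For an $N\times N$ roster the trivial additive error is $O(N^2)$. Bounds of
Shapley--Folkman type \cite{ae,bt} limit the number of fractional rows by the
number of linking constraints, which here is no limit at all. Randomized
rounding \cite{rt}, recently developed for general dynamic programs in
\cite{blr}, gives $O(N^{3/2})$. This is the best bound that we know how to
obtain from earlier work.

In this paper we ask how accurately the minimum total violation can be
computed, and whether the choice between the two measures of \cite{hpr} affects
the answer. The deciding quantity is the \emph{swap cost}: the largest increase
in violation when two employees trade places for the rest of the horizon. Fix
an automaton and a measure, and allow at most one \softgcc\ per row and column.
\begin{itemize}
\item If the swap cost is finite, a flow relaxation has error $O(N)$, and a
roster within $O(N\log N)$ of the optimum can be found in polynomial time. This
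case includes all strongly connected automata.
\item If the swap cost is infinite, no polynomial-time algorithm improves on
$N^{3/2}$ by more than a constant factor, unless ${\rm NP}={\rm RP}$.
\end{itemize}
The same condition governs one sequence under one \softreg\ and one \softgcc.
There the worst error of the relaxation is either bounded or linear in the
length. We characterize the condition in terms of the automaton. The stretch
rule of \cite{hpr} falls in the first case for the edit measure and in the
second for the Hamming measure. For that rule, the measure preferred for
modelling is also easier to optimize.

We use several known ideas. Patching two solutions by a topological argument
comes from budgeted matching \cite{bbgs,gz}, repeated halving from discrepancy
theory \cite{lsv}, and the efficient halving step from Alon and Graur
\cite{ag}. Chains of strongly connected components are standard in testing and
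repairing regular languages \cite{akns,bpr}. Our last reduction adapts the
hardness proof for discrepancy of Charikar, Newman and Nikolov \cite{cnn}. The
main new step is Lemma~\ref{lem:switch}. It shows that under \emph{every} rule
of infinite swap cost, a row can be made to act as one Boolean variable that is
visible in linearly many columns, although the row is free to break the rule.

Section~\ref{background} recalls the constraints and the results that we use.
Section~\ref{rosters} defines the problem and states the dichotomy. Its two
sides are proved in Sections~\ref{bounded} and~\ref{unbounded}, and
Section~\ref{conclusion} lists what remains open.

\section{Background}
\label{background}

Throughout, $M=(Q,\Sigma,\delta,q_0,F)$ is a fixed deterministic finite
automaton with a partial transition function and a nonempty language $L$. We
also fix a measure $\star\in\{{\rm var},{\rm edit}\}$. For $\star={\rm var}$,
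let $d$ be the Hamming distance, taken to be infinite between strings of
different lengths. For $\star={\rm edit}$, let $d$ be the edit distance with
unit costs. Both satisfy the triangle inequality and
\begin{equation}\label{eq:split}
d(uv,x)=\min_{x=x'x''}\bigl(d(u,x')+d(v,x'')\bigr).
\end{equation}

\begin{definition}[Violation of the regular constraint \cite{hpr}]
The violation of $\softreg[\star]$ by a string $w$ is
$f(w)=\min_{x\in L}d(w,x)$.
\end{definition}
For the Hamming measure we consider only lengths at which $L$ has a string. For
the edit measure $x$ may have any length, as in \cite{hpr}. Changing one letter
of $w$ changes $f(w)$ by at most one.

\begin{definition}[Violation of the cardinality constraint \cite{hpr}]
A \softgcc\ has a set of variables, its \emph{scope}, and integer bounds
$l_\sigma\le u_\sigma$ for $\sigma\in\Sigma$. Let each $\sigma$ occur $c_\sigma$
times in the scope. The total overflow is
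$\sum_\sigma\max(c_\sigma-u_\sigma,0)$ and the total underflow is
$\sum_\sigma\max(l_\sigma-c_\sigma,0)$. The value-based violation is the sum of
the two. The variable-based violation is their maximum, and requires the size
of the scope to lie between $\sum_\sigma l_\sigma$ and $\sum_\sigma u_\sigma$.
\end{definition}
Our results hold for both. As functions of a real count vector $c$, both are
convex, piecewise linear and $1$-Lipschitz for the norm $\|\cdot\|_1$.

We use the following four results.
\begin{description}
\item[Hobby and Rice \cite{hr}.] For every integrable
$\gamma:[0,T]\to\mathbb{R}^q$ there is a function $\chi:[0,T]\to\{-1,1\}$ with
at most $q$ sign changes such that $\int\chi\gamma=0$.
\item[Erd\H{o}s \cite{erdos}.] The sum of a uniformly random subfamily of $v$
nonzero integers takes any given value with probability at most
$\binom{v}{\lfloor v/2\rfloor}2^{-v}\le v^{-1/2}$.
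\item[Feige \cite{feige}.] In a \emph{3CNF-5 formula}, each clause has three
distinct variables and each variable occurs in five clauses. For some $\eta>0$
it is NP-hard to distinguish satisfiable 3CNF-5 formulas from
\emph{$\eta$-unsatisfiable} ones, in which every assignment falsifies at least
a fraction $\eta$ of the clauses.
\item[Berman and Karpinski \cite{bk}.] For some $\eta'>0$ it is NP-hard to
estimate within $\eta'|E|$ the maximum cut of a graph $(V,E)$ of maximum degree
three.
\end{description}

\section{Soft Rosters}
\label{rosters}

\begin{definition}[Soft roster]
A \emph{soft roster} consists of an $R\times n$ matrix of variables with
nonempty domains $D_{ij}\subseteq\Sigma$, the constraint $\softreg[\star]$ for
$M$ on each row, and $K$ constraints \softgcc. We write $\Delta$ for the largest
number of \softgcc\ scopes containing one cell. The cost of an assignment is
the sum of all violations, and $\opt$ is the minimum cost.

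The roster is \emph{square of order $N$} if $R=n=N$ and each \softgcc\ belongs
to a row or a column, with at most one per row and one per column. The scope
may be all or part of that row or column. In particular $K\le2N$ and
$\Delta\le2$.
\end{definition}
To \emph{estimate $\opt$ within $E$} is to compute a number that differs from
$\opt$ by at most $E$.

\subsection{Graph Representation}

For row $i$ we take the layered graph of \cite{hpr} and record on each arc the
value assigned. The nodes are the pairs $(j,p)$ with $0\le j\le n$ and $p\in Q$.
For each $\sigma\in D_{ij}$ and each transition $\delta(p,\sigma')=p'$ there is
an arc from $(j-1,p)$ to $(j,p')$ with value $\sigma$. It costs $0$ if
$\sigma=\sigma'$ and $1$ otherwise. The edit measure has two more kinds of arcs,
both of cost $1$. Deletion arcs go from $(j-1,p)$ to $(j,p)$, one for each value
in $D_{ij}$. Insertion arcs go from $(j,p)$ to $(j,\delta(p,\sigma'))$ and have
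no value. The values on a path from $(0,q_0)$ to $\{n\}\times F$ spell an
assignment $w$ of the row, and the cheapest path spelling $w$ costs $f(w)$.

\begin{definition}[Flow relaxation]
Send one unit of flow from $(0,q_0)$ to $\{n\}\times F$ in the graph of each
row. Evaluate each \softgcc\ at the resulting fractional counts. We write $\lp$
for the minimum of the total flow cost plus these violations.
\end{definition}
This is a linear program of polynomial size. By flow decomposition, $\lp$ is
also the minimum over probability distributions, one on the assignments of each
row, of
\begin{equation}\label{eq:lp}
\sum_{\text{rows } i}\mathbb{E}f(w_i)\;+\;
\sum_{\text{cardinality constraints}}\text{violation at the expected counts}.
\end{equation}
Optimal distributions of polynomial support can be found in polynomial time,
and $\lp\le\opt$. We first record what independent rounding gives.

\begin{lemma}\label{lem:random}
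For square rosters of order $N$, $\opt$ can be estimated within
$|\Sigma|N^{3/2}/2$ in polynomial time.
\end{lemma}
\begin{proof}
If a row has its own \softgcc, store the current counts in the nodes of its
graph and charge that violation at the last layer. The graph grows by a factor
of at most $(N+1)^{|\Sigma|}$. The resulting relaxation has a value
$\lp'\le\opt$. Sample the rows independently from an optimal solution. Each
column count is a sum of at most $N$ independent indicators, so its expected
deviation from its mean is at most $\sqrt N/2$. The expected cost is thus at
most $\lp'+|\Sigma|N^{3/2}/2$.
\end{proof}

\subsection{Swap Cost}

\begin{definition}[Swap cost]
The \emph{swap cost} $\kappa\in[0,\infty]$ of $M$ under $\star$ is the supremum
of
\[
f(uv')+f(vu')-f(uu')-f(vv')
\]
over all strings with $|u|=|v|$ and $|u'|=|v'|$.
\end{definition}

\begin{theorem}[Dichotomy]\label{thm:main}
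Fix $M$ and $\star$.
\begin{enumerate}
\item[(a)] If $\kappa<\infty$, every soft roster satisfies
\[
\lp\;\le\;\opt\;\le\;\lp+(\kappa+2\Delta)\,|\Sigma|\,K.
\]
An assignment of cost at most
$\lp+(\kappa\lceil\log_2n\rceil+2\Delta)|\Sigma|K+1$ can be found in polynomial
time. For square rosters these errors are $O(N)$ and $O(N\log N)$.
\item[(b)] If $\kappa=\infty$, there is an $\varepsilon>0$ such that $\opt$
cannot be estimated within $\varepsilon N^{3/2}$ on square rosters in polynomial
time, unless ${\rm NP}={\rm RP}$. This holds even if every scope is a full
column. Unconditionally, $\opt-\lp\ge\varepsilon N^{3/2}$ for some square
rosters of arbitrarily large order, and $\opt-\lp\ge\varepsilon n$ for some
rosters with $R=K=1$ and arbitrarily large $n$.
\end{enumerate}
\end{theorem}
By Lemma~\ref{lem:random}, the exponent $3/2$ in (b) is exact.
Theorem~\ref{thm:criterion} shows how to decide which case holds.

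\begin{example}\label{ex:stretch}
Let $L_2$ be the set of strings over $\{a,b\}$ in which every stretch, that is,
every maximal run of one letter, has length two. This is the example of
\cite{hpr}. Its strings of length $8m$ are $(aabb)^{2m}$ and $(bbaa)^{2m}$.
Swapping their second halves gives two strings at Hamming distance $4m$ from
$L_2$. Hence $\kappa=\infty$ for the Hamming measure. Two deletions repair
either string, and we shall see that $\kappa<\infty$ for the edit measure.
\end{example}

\section{Bounded Swap Cost}
\label{bounded}

\subsection{Rounding the Flow}

We round a fractional solution by repeatedly halving the number of strings per
row. One small set of swaps will serve all rows at once. For signs
$\chi_{pj}\in\{-1,1\}$, a \emph{change} is a pair $(p,j)$ with
$\chi_{pj}\ne\chi_{p,j+1}$. The following lemma is a form of necklace halving,
and its algorithm is that of \cite{ag}.

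\begin{lemma}\label{lem:halve}
Let $\gamma_{pj}\in\mathbb{Z}^q$ with $\|\gamma_{pj}\|_1\le G$, for
$1\le p\le m$ and $1\le j\le n$. There are signs with at most $q$ changes such
that $\|\sum_{p,j}\chi_{pj}\gamma_{pj}\|_1\le Gq$. Signs that satisfy this
inequality and have at most $q\lceil\log_2n\rceil$ changes can be found in
polynomial time.
\end{lemma}
\begin{proof}
Place the vectors in lexicographic order on the unit intervals of $[0,mn]$, and
apply the Hobby--Rice theorem to this step function. Let $\chi_{pj}$ be a value
that $\chi$ takes on at least half of the corresponding interval. This creates
no additional sign change. The sign $\chi_{pj}$ differs from the mean of $\chi$
on its interval by at most $1$, and it differs on at most $q$ intervals. This
proves the first claim.

For the algorithm, maintain a partition of each of the $m$ sequences into
intervals $I$, with coefficients $t_I\in[-1,1]$ such that
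$\sum_It_I\sum_{(p,j)\in I}\gamma_{pj}=0$. Start with the whole sequences and
zero coefficients. In each round, hold the coefficients $\pm1$ fixed and move
the others to a vertex of the polytope given by these conditions. At most $q$
coefficients then lie strictly between $-1$ and $1$. Bisect their intervals,
unless they are single indices, and let both halves inherit the coefficient.

After $\lceil\log_2n\rceil$ rounds, all unfixed intervals are single indices.
Move to a vertex once more and round the at most $q$ remaining coefficients to
a nearest sign. Changes occur only at bisection points.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}(a).}
Put $q=|\Sigma|K$ and collect all counts in one vector of $\mathbb{R}^q$. An
\emph{$\ell$-family} is a list of $2^\ell$ assignments for each row. Its cost is
(\ref{eq:lp}) for the uniform distributions on these lists. A $0$-family is an
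assignment of the roster.

Consider an $\ell$-family with $\ell\ge1$, and split the list of every row into
pairs. Suppose pair $p$ consists of strings $u,v$ of row $i$. Let $\gamma_{pj}$
be the contribution to the count vector of the value $u_j$ in cell $(i,j)$,
minus that of $v_j$. Then $\|\gamma_{pj}\|_1\le2\Delta$. Apply
Lemma~\ref{lem:halve} to all pairs together, and exchange $u_j$ with $v_j$
wherever $\chi_{pj}=-1$. The domains are still respected.

Up to the order within each pair, this amounts to one swap of tails per change.
So the sum of $f$ over all strings grows by at most $\kappa q$. The first
members of the new pairs form an $(\ell-1)$-family, and so do the second
members. Their expected count vectors equal the old one plus or minus
$2^{-\ell}\sum\chi_{pj}\gamma_{pj}$. Keep the family with the smaller sum of
$f$. Its cost exceeds the old cost by at most
\[
2^{-\ell}\kappa q+2^{-\ell}\,2\Delta q .
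\]
Since $\sum_{\ell\ge1}2^{-\ell}=1$, descending to a $0$-family adds at most
$(\kappa+2\Delta)q$ in total.

To start, round the probabilities of an optimal solution of (\ref{eq:lp}) up or
down to multiples of $2^{-\ell}$, keeping their sum in each row equal to one.
This gives an $\ell$-family whose cost exceeds $\lp$ by at most $2^{-\ell}$
times a polynomial in the input size. Letting $\ell\to\infty$ proves the bound
on $\opt$. For the algorithm, a polynomial value of $2^\ell$ makes this excess
at most $1$, and we use the second part of Lemma~\ref{lem:halve}.
\mbox{}\hfill$\Box$\\

The bound on $\opt-\lp$ depends on neither $R$ nor $n$. For one sequence with
one \softgcc\ it is $(\kappa+2)|\Sigma|$.

The theorem also gives a guarantee for filtering. Let a variable $z$ with
domain $D_z$ bound the total cost. Remove $\sigma$ from $D_{ij}$ whenever fixing
that value makes $\lp>\max D_z$, and repeat until nothing changes. This takes
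polynomial time and loses no solution. Every surviving value extends to an
assignment of the whole roster of cost at most
$\max D_z+(\kappa+2\Delta)|\Sigma|K$.

\subsection{Tightness}

For some rules, such as $L=\Sigma^*$ with disjoint scopes, the optimum is easy
to compute. In general, however, the error $O(N)$ cannot be improved.

\begin{theorem}\label{thm:linear}
For $L_2$ and the edit measure, there is an $\varepsilon>0$ such that estimating
$\opt$ within $\varepsilon N$ on square rosters is NP-hard.
\end{theorem}
\begin{proof}
Let $(V,E)$ have maximum degree three and no isolated vertices. Put $N=4|E|$,
make all domains $\{a,b\}$, and give each vertex its own row. For the $e$th
edge, place a \softgcc\ on the two cells of column $4e-3$ in the rows of its
ends, asking for exactly one $a$.

The two strings of $L_2$ of length $N$ are constant on the columns $4e-3$, one
with value $a$ and one with value $b$. A row outside $L_2$ costs at least $1$
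and has at most three constrained cells. One of the two strings differs from it
in at most one of those cells, so substituting that string does not increase
the cost. Some optimal assignment therefore has all rows in $L_2$, and $\opt$
equals $|E|$ minus the maximum cut. The claim follows from \cite{bk}.
\end{proof}

\section{Unbounded Swap Cost}
\label{unbounded}

We first describe $f$ up to an additive constant. We then show that an infinite
swap cost lets a row act as a Boolean variable, and use such rows in a
reduction. In this section, all implicit constants depend only on $M$ and
$\star$, and $x\approx y$ means $|x-y|=O(1)$.

\subsection{Components}

The Hamming measure is sensitive to periods, which we remove by reading several
letters at a time. For $\star={\rm var}$, choose $P\ge1$ such that the Boolean
adjacency matrix $B$ of $M$ satisfies $B^P=B^{2P}$. Such a $P$ exists because
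$B$ has finitely many distinct powers. For $\star={\rm edit}$, put $P=1$. A
\emph{block} is a string of length $P$, and a \emph{block string} is a
concatenation of blocks.

For $0\le r<P$, let $M_r$ be the automaton that runs $M$ one block at a time. It
accepts in the states from which some string of length $r$ leads to $F$. States
on no accepting walk are removed. A \emph{component} of $M_r$ is a strongly
connected component that contains an arc. The \emph{type} $L_Z$ of a component
$Z$ is the set of labels of walks inside $Z$, with arbitrary end points. It
contains the empty string and is closed under removing blocks from either end.

\begin{definition}[Dominated automaton]
$M_r$ is \emph{dominated} if it has no component, or if it has a component $X$
such that $L_Z\subseteq L_X$ for every component $Z$.
\end{definition}

\begin{theorem}\label{thm:criterion}
The swap cost is finite if and only if every $M_r$ is dominated. Given $M$, this
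is decidable, and for the edit measure it is decidable in polynomial time.
\end{theorem}

\begin{example}
For the edit measure, the minimal automaton of $L_2$ has one component, a cycle
of length four, so $\kappa<\infty$. The comparison can also go the other way.
The language $(aa)^*\cup b(bb)^*$ has one string of each length, so $\kappa=0$
for the Hamming measure. For the edit measure its types are $a^*$ and $b^*$, so
$\kappa=\infty$.

If $M$ is strongly connected, then $\kappa<\infty$ for both measures. Indeed, a
walk of blocks from $q_0$ extends to a closed walk of $M$, and $P$ repetitions of
that closed walk form a closed walk of blocks. So each $M_r$ has at most one
component.
\end{example}

We prove Theorem~\ref{thm:criterion} at the end of Section~\ref{switch}. Fix $r$
such that $M_r$ has a component. For a block string $w$, put
$f_Z(w)=\min_{x\in L_Z}d(w,x)$, and note that $f_Z(w)\le|w|$.

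A \emph{chain} is a nonempty sequence $Z_1,\dots,Z_t$ of distinct components,
each reachable from the preceding one. A \emph{decomposition} of $w$ is a chain
together with a factorization $w=w_1\cdots w_t$ into possibly empty block
strings, called its pieces. Its cost is $\sum_if_{Z_i}(w_i)$. Let $g(w)$ be the
least cost of a decomposition of $w$.

\begin{lemma}\label{lem:chain}
There is an integer $C_0$ such that, for all components $Z$ and block strings
$u,v$,
\begin{equation}\label{eq:add}
f_Z(u)+f_Z(v)\le f_Z(uv)\le f_Z(u)+f_Z(v)+C_0 .
\end{equation}
Moreover, $f(we)\approx g(w)$ for every nonempty block string $w$ and every
$e\in\Sigma^r$.
\end{lemma}
\begin{proof}
We begin with a patching step. Suppose that the state $p$ reaches $Z$, that $Z$
reaches the state $p'$, and that $x\in L_Z$ is nonempty. Then some walk from $p$
to $p'$ has a label at distance $O(1)$ from $x$. For the edit measure, attach
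shortest walks at both ends. For the Hamming measure, replace the first and
last blocks. This is possible because, by the choice of $P$, a state reachable
by a positive number of blocks is reachable by one block.

The first inequality of (\ref{eq:add}) follows from (\ref{eq:split}). For the
second, take nearest strings of $L_Z$ to $u$ and to $v$. Patch the second, if it
is nonempty, so that its walk starts where the first walk ends and stays in
$Z$.

The value $f(we)$ differs by at most $r$ from the distance between $w$ and the
language of $M_r$. We compare this distance with $g(w)$. Given a decomposition,
take a nearest string of $L_{Z_i}$ to each piece, and patch the nonempty ones
into an accepting walk. If all are empty, the measure is edit and we use a
shortest accepted string. So the distance is at most $g(w)+O(1)$.

Conversely, let $x$ be a nearest string accepted by $M_r$. Fewer than $|Q|$ arcs
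of its walk lie outside components. If the walk meets no component, then
$d(w,x)\ge|w|-|Q|P\ge g(w)-|Q|P$. Otherwise it meets a chain $Z_1,\dots,Z_t$.
Write $x=x_1\cdots x_t$, where $x_i$ consists of the part read inside $Z_i$ and
fewer than $|Q|$ adjacent blocks. By (\ref{eq:add}), $f_{Z_i}(x_i)=O(1)$. By
(\ref{eq:split}), $w=w_1\cdots w_t$ with $\sum_id(w_i,x_i)=d(w,x)$. The triangle
inequality now gives $g(w)\le d(w,x)+O(1)$.
\end{proof}

\subsection{A Row as a Boolean Variable}
\label{switch}

We shall concatenate linearly many gadgets, each of which affects the cost by
at most one. An error $C_0$ per gadget would hide that effect. The next lemma
makes the costs add exactly. It starts from a synchronizing string, as used in
symbolic dynamics \cite{lm}.

\begin{lemma}\label{lem:sep}
There is a block string $s$ with the following property. Put
$\varphi_Z(w)=f_Z(sws)-f_Z(s)$. Then, for every component $Z$ and all block
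strings $w_1,\dots,w_t$,
\[
f_Z(s\,w_1\,s\,w_2\,s\cdots w_t\,s)=f_Z(s)+\sum_{i=1}^t\varphi_Z(w_i).
\]
\end{lemma}
\begin{proof}
Fix $Z$. For $x\in L_Z$, let ${\rm End}(x)$ be the set of end states of walks in
$Z$ labelled $x$. Choose $c\in L_Z$ with $|{\rm End}(c)|$ minimum. If
$xc\in L_Z$, then ${\rm End}(xc)\subseteq{\rm End}(c)$, so the two sets are
equal. By extending $c$ to the left we may therefore assume that it labels a
nonempty closed walk. All powers of $c$ then lie in $L_Z$, and
\begin{equation}\label{eq:sync}
xc\in L_Z\ \text{ and }\ cy\in L_Z\quad\text{imply}\quad xcy\in L_Z .
\end{equation}

Put $m=C_0+1$ and let $u$ be a block string. By (\ref{eq:split}), a nearest
string of $L_Z$ to $uc^m$ can be written $x_0x_1\cdots x_m$ with
\[
d(u,x_0)+\sum_{i=1}^md(c,x_i)=f_Z(uc^m)\le f_Z(u)+C_0 .
\]
As $d(u,x_0)\ge f_Z(u)$, we have $x_i=c$ for some $i\ge1$. Put
$y=x_0\cdots x_{i-1}c^{m-i}$. Then $yc\in L_Z$ by (\ref{eq:sync}), and
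$d(uc^{m-1},y)\le f_Z(uc^m)$. Symmetrically, for each block string $v$ there is
a $y'$ with $cy'\in L_Z$ and $d(c^{m-1}v,y')\le f_Z(c^mv)$. Two uses of
(\ref{eq:sync}) give $yccy'\in L_Z$. Together with (\ref{eq:add}), this shows
\[
f_Z(uc^{2m}v)=f_Z(uc^m)+f_Z(c^mv).
\]

Let $s$ be the concatenation of the strings $c^{2m}$ of all components. For
every $Z$, the value $f_Z(usv)$ is then a function of $u$ plus a function of
$v$. Hence $f_Z(usv)=f_Z(us)+f_Z(sv)-f_Z(s)$, and the claim follows by induction
on $t$.
\end{proof}

\begin{lemma}\label{lem:switch}
Suppose that $M_r$ is not dominated. Then there are letters $a\ne b$, a number
$\lambda\in\{-\frac12,\frac12\}$ and a constant $C$ with the following property.
For every large enough $k$ one can compute, in time polynomial in $k$, a string
$W$ of length at most $Ck$ with $2k$ marked positions, all holding $a$. If $W'$
arises from $W$ by writing $b$ in any $t\le k$ marked positions, then
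\begin{align}
f(W')&\ge f(W)+\lambda t+\tfrac12\min(t,k-t)-C, \label{eq:low}\\
f(W')&\le f(W)+\lambda k+C\qquad\text{if } t=k. \label{eq:up}
\end{align}
\end{lemma}
Thus, apart from a linear term, a row with $k$ free marked cells is cheap only
if nearly all of them agree.

\medskip
\begin{proof}
\emph{Step 1: a cell on which two types disagree.}
There are components $X,Y$ whose types are distinct and maximal under
inclusion. Any finitely many strings of $L_X$ can be read along one closed walk
in $X$. So some closed walk in $X$ has a label $c_X$ that lies in no other type.
By (\ref{eq:add}),
\begin{equation}\label{eq:generic}
f_X(c_X^m)=0,\qquad f_Z(c_X^m)\ge m\quad\text{whenever } L_Z\ne L_X .
\end{equation}
Choose $c_Y$ in the same way. By taking powers we may assume $|c_X|=|c_Y|$.

We have $\varphi_Z\approx f_Z$ by (\ref{eq:add}). For a large constant $m$, the
function $\varphi_X-\varphi_Y$ is therefore negative at $c_X^m$ and positive at
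$c_Y^m$. Change the first string into the second one letter at a time. At some
step the function increases. Let this step turn $w_0$ into $w_1$ by replacing
one letter $a$ with $b$. Put
\[
\mu_Z=\varphi_Z(w_1)-\varphi_Z(w_0)\in\{-1,0,1\}.
\]
Then $\mu_Y<\mu_X$, and we choose $\lambda\in\{-\frac12,\frac12\}$ with
$\mu_Y<\lambda<\mu_X$.

\smallskip
\emph{Step 2: two tiles that rank the types alike.}
If $L_Z\not\subseteq L_{Z'}$, take the label of a closed walk in $Z$ that is not
in $L_{Z'}$. The functions $\varphi_Z$ and $\varphi_{Z'}$ differ on a high power
of it. So there are block strings $y_1,\dots,y_p$ such that the vectors
$(\varphi_Z(y_i))_i$ are distinct for distinct types. By avoiding finitely many
hyperplanes, choose positive integers $m_i$ for which the sums
$\sum_im_i\varphi_Z(y_i)$ are distinct for distinct types. After multiplying
all $m_i$ by a large constant, the numbers
\[
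\theta_Z=\varphi_Z(w_0)+\sum_im_i\varphi_Z(y_i)
\]
differ by at least $2$ for distinct types. Consequently
\begin{equation}\label{eq:order}
\theta_Z\le\theta_{Z'}\quad\text{implies}\quad
\theta_Z+\mu_Z\le\theta_{Z'}+\mu_{Z'} .
\end{equation}
Define the \emph{tiles} $h_\xi=(y_1s)^{m_1}\cdots(y_ps)^{m_p}\,w_\xi\,s$ for
$\xi=0,1$. They differ in one position, which we mark. Let $z$ be a
concatenation of $m$ tiles, $t$ of which are $h_1$. Lemma~\ref{lem:sep} and
(\ref{eq:add}) give
\begin{equation}\label{eq:tiles}
f_Z(z)\approx\theta_Zm+\mu_Zt ,
\end{equation}
with an error independent of $m$.

\smallskip
\emph{Step 3: one component suffices for a run of tiles.}
Let $\alpha,\beta$ be any block strings. Let $\rho_Z$ be the least cost of a
decomposition of $\alpha$ whose chain ends in $Z$, plus the least cost of a
decomposition of $\beta$ whose chain starts in $Z$. We claim that if $z$
consists of $2k$ tiles, $t$ of which are $h_1$, then
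\begin{equation}\label{eq:concave}
g(\alpha z\beta)\approx\min_Z\,(\rho_Z+2k\theta_Z+\mu_Zt).
\end{equation}
For the upper bound, join the two decompositions, placing $z$ in the piece of
$Z$, and apply (\ref{eq:add}) and (\ref{eq:tiles}).

For the lower bound, take an optimal decomposition of $\alpha z\beta$. Among the
components whose pieces meet $z$, let $Z$ have the least $\theta_Z$. Cut the
pieces at both ends of $z$, and discard the fewer than $|Q|$ tiles that do not
lie within one piece. By (\ref{eq:add}) the total cost does not increase. The
parts in $\alpha$ and $\beta$ cost at least $\rho_Z$, since their chains extend
to $Z$ by empty pieces. By (\ref{eq:tiles}) and (\ref{eq:order}), the at most
$|Q|$ runs of whole tiles cost at least $2k\theta_Z+\mu_Zt-O(1)$ together. This
proves (\ref{eq:concave}).

\smallskip
\emph{Step 4: a context in which the two extremes tie.}
Fix $e\in\Sigma^r$. Put $z_0=h_0^{2k}$, $z_1=h_1^kh_0^k$ and
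\[
H(\alpha,\beta)=f(\alpha z_1\beta e)-f(\alpha z_0\beta e)-\lambda k .
\]
With $J=2|Q|$ and $T=J(|z_0|+2C_0)+1$, consider
\[
U_X=(c_X^T\,z_1)^J,\qquad U_Y=(c_Y^T\,z_0)^J .
\]
These strings have the same length, which is $O(k)$. By (\ref{eq:add}),
$g(U_X)\le f_X(U_X)<T$, and likewise $g(U_Y)<T$. Take an optimal decomposition
of each. Each has fewer than $|Q|$ cut points. So for some $i$, the $i$th of the
$J$ repetitions lies within one piece in both decompositions. Write
$U_X=\alpha_Xz_1\beta_X$ and $U_Y=\alpha_Yz_0\beta_Y$, where the displayed $z_1$
and $z_0$ belong to the $i$th repetition.

The piece of $U_X$ in question contains $c_X^T$ and costs less than $T$. By
(\ref{eq:add}) and (\ref{eq:generic}), its type is $L_X$. By (\ref{eq:add}) and
(\ref{eq:tiles}), replacing the displayed $z_1$ with $z_0$ changes the cost of
this piece by $-\mu_Xk+O(1)$. Hence
$g(\alpha_Xz_0\beta_X)\le g(U_X)-\mu_Xk+O(1)$. In the same way,
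$g(\alpha_Yz_1\beta_Y)\le g(U_Y)+\mu_Yk+O(1)$. For large $k$,
Lemma~\ref{lem:chain} gives
\begin{align*}
H(\alpha_X,\beta_X)&\ge(\mu_X-\lambda)k-O(1)>0,\\
H(\alpha_Y,\beta_Y)&\le(\mu_Y-\lambda)k+O(1)<0 .
\end{align*}
Since $|\alpha_X|=|\alpha_Y|$ and $|\beta_X|=|\beta_Y|$, we can change the first
context into the second one letter at a time, from left to right. Each step
changes $H$ by at most $2$. So we meet a context with $|H(\alpha,\beta)|\le1$.
Such a context is found in polynomial time by trying every $i$ and every step.

\smallskip
\emph{Step 5: the two inequalities.}
For this context, let $W=\alpha z_0\beta e$, with the $2k$ marked positions of
the displayed $z_0$. Define
\[
\psi(t)=\min_Z\bigl(\rho_Z+2k\theta_Z+(\mu_Z-\lambda)t\bigr).
\]
By Lemma~\ref{lem:chain} and (\ref{eq:concave}),
$f(W')-\lambda t\approx\psi(t)$. In particular $\psi(0)\approx f(W)$, and
$|H(\alpha,\beta)|\le1$ gives $\psi(k)\approx f(W)$. This proves (\ref{eq:up}).

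Every affine function in the minimum has a slope of absolute value at least
$\frac12$. On $[0,k]$, those with positive slope are at least $\psi(0)+t/2$, and
those with negative slope are at least $\psi(k)+(k-t)/2$. This proves
(\ref{eq:low}).
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:criterion}.}
Suppose that some $M_r$ is not dominated. Take $k$ even, and take $W$ and a
string $W'$ with $t=k$ from Lemma~\ref{lem:switch}. Swap their tails after $k/2$
of the positions where they differ. By (\ref{eq:low}) and (\ref{eq:up}), the
total violation grows by at least $k/2-3C$. So $\kappa=\infty$.

Suppose next that every $M_r$ is dominated, and consider lengths congruent to
$r$ modulo $P$. We may ignore finitely many lengths. If $M_r$ has no component,
its language is finite. Then only finitely many lengths occur for the Hamming
measure, and $f(w)\approx|w|$ for the edit measure, so swaps cost $O(1)$.
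Otherwise there is a component $X$ with $f_X\le f_Z$ for all $Z$, and
(\ref{eq:add}) gives $g\approx f_X$. By Lemma~\ref{lem:chain},
$f(uve)\approx f_X(u)+f_X(v)$ for block strings $u,v$ and $e\in\Sigma^r$. A swap
at a block boundary therefore costs $O(1)$. Any other swap differs from such a
swap in fewer than $P$ letters per string. So $\kappa<\infty$.

The condition involves finitely many inclusions of regular languages, so it is
decidable. For the edit measure $P=1$, and we use a known test (see \cite{cf}).
We have $L_Z\subseteq L_X$ if and only if there are states $p\in Z$ and
$p'\in X$ such that every string readable from $p$ inside $Z$ is readable from
$p'$ inside $X$. Such a pair suffices because $Z$ is strongly connected. If
there is no such pair, start one run in $Z$ and one from each state of $X$.
Repeatedly read a string that continues the run in $Z$ and stops a surviving
run in $X$. This produces a string of $L_Z\setminus L_X$. Each pair $(p,p')$ is
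tested by a search in the product automaton.
\mbox{}\hfill$\Box$\\

\subsection{Hardness of Estimation}

We need linear systems that are either solvable or far from solvable in the
norm $\|\cdot\|_1$. As in \cite{cnn}, we split a sparse system into classes of
disjoint equations and mix the equations within each class. We mix at random in
order to control this norm.

\begin{lemma}\label{lem:system}
There are a constant $\zeta>0$ and a randomized polynomial-time algorithm that
maps a 3CNF-5 formula with $m$ clauses, $m$ large enough, to
$A\in\{0,1\}^{2k\times\nu}$ and $\tau\in\mathbb{Z}^{2k}$. Here $\nu=\Theta(m)$,
$k=208\nu$, every column of $A$ has exactly $k$ ones, and the following hold.
\begin{enumerate}
\item[(i)] The system $Ax=\tau$ has a solution in $[0,1]^\nu$.
\item[(ii)] If the formula is satisfiable, it has a solution in $\{0,1\}^\nu$.
\item[(iii)] If the formula is $\eta$-unsatisfiable, then with probability at
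least $2/3$ all $x\in\{0,1\}^\nu$ satisfy $\|Ax-\tau\|_1\ge\zeta\nu^{3/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Introduce an unknown for each literal. For each clause, introduce two slack
unknowns and a complement of each. This gives $\nu=6m/5+4m$ unknowns, in
complementary pairs. The \emph{basic equations} state that each pair sums to
$1$, and that the three literals and two slacks of each clause sum to $3$. They
are solved by giving all literals the value $1/2$, all slacks $3/4$ and their
complements $1/4$. They have a $0/1$ solution if the formula is satisfiable.

A basic equation shares unknowns with at most $25$ others. Split the equations
greedily into $26$ classes, so that no two in a class share an unknown. For each
class, form $8\nu$ independent sums of uniformly random subsets of its
equations. This gives $k$ equations with coefficients in $\{0,1\}$. The pair
equations imply $\sum_ix_i=\nu/2$. Subtracting each of the $k$ equations from
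this one gives $k$ more. These $2k$ equations form the system $Ax=\tau$. Every
unknown occurs in exactly $k$ of them. All are consequences of the basic
equations, so (i) and (ii) hold.

For (iii), fix $x\in\{0,1\}^\nu$ and read a truth assignment from the positive
literals. If a clause is false, then $x$ violates its equation or the pair
equation of one of its variables. So $x$ violates at least $\eta m/5$ basic
equations, and $v\ge\eta m/130$ of them lie in one class. By the bound of
Erd\H{o}s, a random sum from that class has an error of absolute value below
$\sqrt v/8$ with probability at most $(\sqrt v/4+1)/\sqrt v\le1/2$. By
Hoeffding's inequality, at least $2\nu$ of the $8\nu$ sums have an error of at
least $\sqrt v/8$, except with probability at most $\exp(-\nu)$. A union bound
over the $2^\nu$ vectors $x$ completes the proof.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}(b).}
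By Theorem~\ref{thm:criterion}, some $M_r$ is not dominated. Given a formula,
take $A$ and $\tau$ from Lemma~\ref{lem:system}, and take $W$ from
Lemma~\ref{lem:switch} with the same $k$. Put $N=|W|$, so that $2k\le N\le Ck$.

We build a square roster of order $N$. For $i\le\nu$, the $j$th marked cell of
row $i$ has domain $\{a,b\}$ if $A_{ji}=1$. Every other cell of the roster is
fixed to the letter of $W$ in its column. The $j$th marked column has a
\softgcc\ with $l_b=u_b=\tau_j$ and bounds $0$ and $N$ for all other values.
Note that $0\le\tau_j\le\nu$ by (i). If $b$ occurs $y_j$ times in this column,
the violation is $|y_j-\tau_j|$ under either measure. Put
\[
V=Nf(W)+\lambda\sum_j\tau_j .
\]

Let $x\in[0,1]^\nu$ solve $Ax=\tau$. Let row $i\le\nu$ have $b$ in all its $k$
free cells with probability $x_i$, and equal $W$ otherwise. The expected counts
are $\tau$, and $k\sum_ix_i=\sum_j\tau_j$. By (\ref{eq:up}), the value of
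(\ref{eq:lp}) is at most $V+C\nu$. Hence $\lp\le V+C\nu$ always, and
$\opt\le V+C\nu$ if the formula is satisfiable.

Now take any assignment of the roster, and let row $i\le\nu$ have $b$ in $t_i$
free cells. Put $x_i=1$ if $t_i>k/2$ and $x_i=0$ otherwise. Then
$\sum_it_i=\sum_jy_j$ and $\|y-Ax\|_1\le\sum_i\min(t_i,k-t_i)$. By
(\ref{eq:low}) and $|\lambda|=\frac12$, the cost is at least
\begin{align*}
&Nf(W)+\lambda\sum_jy_j+\tfrac12\|y-Ax\|_1-C\nu+\|y-\tau\|_1\\
&\qquad\ge V+\tfrac12\|y-Ax\|_1+\tfrac12\|y-\tau\|_1-C\nu\\
&\qquad\ge V+\tfrac12\|Ax-\tau\|_1-C\nu .
\end{align*}
For an $\eta$-unsatisfiable formula we thus have
$\opt\ge V+\frac12\zeta\nu^{3/2}-C\nu$ with probability at least $2/3$.

The number $V$ is computable in polynomial time and $N=\Theta(\nu)$. For small
$\varepsilon$, an estimate within $\varepsilon N^{3/2}$ therefore distinguishes
the two kinds of formulas with bounded error. This gives
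${\rm NP}\subseteq{\rm BPP}$, and hence ${\rm NP}={\rm RP}$. Disjoint copies of
one $\eta$-unsatisfiable formula give arbitrarily large such formulas. For
these, the same inequalities give rosters with $\opt-\lp=\Omega(N^{3/2})$.

Finally, take $k$ even and a single row fixed to $W$, except for $k$ marked
cells with domain $\{a,b\}$. Let one \softgcc\ on the row ask for exactly $k/2$
more letters $b$ than $W$ has. Mixing the two extreme assignments equally gives
$\lp\le f(W)+\lambda k/2+C$. An assignment with $b$ in $t$ free cells costs at
least
\[
f(W)+\lambda t+\tfrac12\min(t,k-t)-C+|t-k/2|
\;\ge\;f(W)+\lambda k/2+k/4-C .
\]
So $\opt-\lp\ge k/4-2C=\Omega(n)$.
\mbox{}\hfill$\Box$\\

Theorems~\ref{thm:main}, \ref{thm:linear} and~\ref{thm:criterion}, together with
Lemma~\ref{lem:random}, settle the stretch rule of Example~\ref{ex:stretch}.

\begin{corollary}
Assume ${\rm NP}\ne{\rm RP}$. For square rosters with the rule $L_2$, the best
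additive error with which $\opt$ can be estimated in polynomial time is
$\Theta(N)$ for the edit measure and $\Theta(N^{3/2})$ for the Hamming measure.
\end{corollary}

\section{Conclusion}
\label{conclusion}

For a fixed automaton, one decidable property determines how well \softreg\ and
\softgcc\ combine. If two rows can trade places at bounded cost, the flow
relaxation loses only a constant per cardinality constraint, provided each cell
lies in boundedly many scopes. If they cannot, independent rounding is optimal
up to a constant factor on square rosters, unless ${\rm NP}={\rm RP}$. The same
rule can fall on different sides for the two measures.

Two questions remain. In the first case we estimate the optimum within $O(N)$,
but construct a roster only within $O(N\log N)$, because the Hobby--Rice theorem
comes with no efficient algorithm. We do not know whether the logarithm is
necessary. Also, our results concern the two measures of \cite{hpr}. The
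length-preserving edit measure of \cite{hfp} links distant insertions and
deletions within a row, and would need its own classification.

\end{document}
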